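\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{uda}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\TT{{\mathbb T}}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\e{\epsilon}
\def\II{\mathrm{II}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Optimal distance coordinates for local manifold learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how large a part of a $d$ dimensional manifold $\XX\subset\RR^D$ can be given coordinates by the squared Euclidean distances to a few landmarks on $\XX$. For curvature bounded by $\kappa$, a theorem of Chui and Mhaskar gives such a chart on a geodesic ball of radius at most $1/(16\kappa\sqrt d)$. We show that $d$ well placed landmarks serve for every radius $R<1/(2\kappa)$, and that $d+1$ landmarks followed by a linear layer serve for every $R<\pi/(2\kappa)$. In the second case the distortion is arbitrarily close to $1/\cos(\kappa R)$, which is best possible, and the norm of the linear layer is bounded \textbf{independently of $d$ and $D$}. The radius $\pi/(2\kappa)$ is an exact threshold: for every larger radius, \textbf{exponentially many} landmarks may be needed just to tell points apart. We also give a greedy algorithm that extracts at most $2d+1$ landmarks from scattered, noisy data and reaches any radius below the threshold. The spacing and noise level that it tolerates do not depend on either dimension.
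\end{abstract}

\section{Introduction}

Many tasks in machine learning amount to approximating a function from its values at scattered points of a high dimensional space $\RR^D$. A common way to make this feasible is to assume that the points lie near an unknown manifold $\XX$ of much smaller dimension $d$. A deep net can then work in two stages. The first assigns local coordinates to the input, and the second approximates a function of $d$ variables. The size of the whole network depends on the number of coordinate patches, and its stability depends on how much the coordinates distort distances.

One source of coordinates is spectral theory. Jones, Maggioni and Schul \cite{jms} obtained bi--Lipschitz charts from $d$ heat kernels or eigenfunctions of the Laplacian, with constants depending on $d$. Another is the orthogonal projection onto a tangent space, used for example in the networks of \cite{scc,cjlz}. For a manifold of reach $\tau$, this projection was shown to be one--one on Euclidean balls of radius less than $\tau/8$ in \cite{mms}, and less than $\tau/3$ in \cite{divol}. The strongest result of this kind known to us is due to Lieutier and Wintraecken \cite[Theorem~1]{lw}: near each point, the manifold is a graph over the open tangent disc of radius $\tau$. That disc is optimal, and the graph contains the geodesic balls of radius less than $\tau$.

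Both methods usually rely on an eigen--decomposition. Chui and Mhaskar \cite{cm} proposed to use instead the squared Euclidean distances to $d$ points of $\XX$, which we call \emph{landmarks}. These are computed exactly by one hidden layer of rectified quadratic units. The drawback is that the radius of their chart decays like $d^{-1/2}$, while their distortion bound grows like $d^{1/2}$. The differential topology of such maps was studied by Ichiki and Nishimura \cite{in}. Recovering a position linearly from squared distances is the trilateration of de Silva and Tenenbaum \cite{dst}, whose stability is analyzed in \cite{ajp}. It is also classical that a small, well shaped simplex inscribed in $\XX$ is nearly tangent to $\XX$, but the usual estimates (Whitney's angle bound, see \cite{bdg}) require the simplex to shrink as $d$ grows.

Our aim is to determine what distance coordinates can achieve. With the curvature bound normalized to $1$, the main findings are these.
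\begin{itemize}
\item With suitably placed landmarks, the map of \cite{cm} is a chart on any ball of radius $R<1/2$, in every dimension.
\item One more landmark and a linear layer give any radius $R<\pi/2$, with distortion as close as desired to the optimal value $1/\cos R$. The conditioning does not deteriorate with $d$ or $D$.
\item For every $R>\pi/2$, the number of landmarks needed in the worst case is at least exponential in $d$, however the distances are processed afterwards.
\item The tangent projection has the sharp lower Lipschitz constant $\cos R$ on the entire geodesic ball of radius $R<\pi/2$. This needs only a curvature bound, which is weaker than a bound on the reach.
\item At most $2d+1$ landmarks can be selected from noisy data using only mutual distances, without knowing $d$.
\end{itemize}

Section~\ref{loccordsect} states the main theorems and constructs the charts. Section~\ref{sharpsect} proves their optimality, and Section~\ref{datasect} contains the selection algorithm. Consequences for deep nets are collected in Section~\ref{extsect}.

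\section{Main ideas and results}

Throughout, $\XX$ is a smooth, compact, connected, $d$ dimensional sub--manifold of $\RR^D$ without boundary, with geodesic distance $\rho$ and second fundamental form $\II$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The only quantitative hypothesis is that the normal curvatures are at most $1$:
\begin{equation}\label{curv}
|\II(v,v)|\le |v|^2\qquad\mbox{for every tangent vector $v$.}
\end{equation}
A bound $\kappa$ is reduced to this case by a dilation, and a manifold of reach $\tau$ has $\kappa\le1/\tau$. We fix $x_0\in\XX$ and put $\BB(R)=\{x\in\XX:\rho(x_0,x)\le R\}$. For a finite set $\A\subset\RR^D$, let
$$
\Psi_\A(x)=\left(|x-a|^2\right)_{a\in\A}.
$$

\subsection{Outline of the main idea}

The argument has three parts.
\begin{enumerate}
\item Parallel transport shows that, of any two points of $\BB(R)$ with different tangent projections, one can be moved within $\BB(R)$ so that the projections approach each other at speed at least $\cos R$. This gives the sharp estimate for the projection.
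\item Estimating the normal components of $d$ landmarks one at a time loses a factor $\sqrt d$. Instead, we solve a fixed point equation that makes the Gram matrix of their tangential components dominate that of their normal components.
\item A helicoid turns a tangent direction into a normal one over a distance $\pi/2$. In high dimensions, exponentially many such twists fit around one point, and each landmark detects only a bounded number of them.
\end{enumerate}

\subsection{Local coordinate learning}\label{loccordsect}

We first recall the result to be improved. In \cite{cm}, the exponential map at each center is assumed to be a diffeomorphism on a ball of radius $\delta^*$, with Jacobian satisfying $\|J(q)-J(0)\|\le\kappa|q|$. We take this to hold at every center, with $\kappa=1$. Differentiating along geodesics then gives \eqref{curv}. Let $\eta^*=\min(\delta^*,1/2)$.

\begin{theorem}\label{cmtheo}{\rm (cf.\ \cite[Theorem~2.2(a)]{cm})}
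Let $\A=\{a_1,\dots,a_d\}\subset\BB(\eta^*)$, and suppose that the tangential components at $x_0$ of the vectors $a_i-x_0$ form a matrix with smallest singular value at least $\gamma>0$. Then $\Psi_\A$ is a diffeomorphism on the ball of radius $\min(\eta^*,\gamma/(8\sqrt d))$ about $x_0$, and on this ball
$$
\frac\gamma2\,\rho(x,y)\le|\Psi_\A(x)-\Psi_\A(y)|\le32\sqrt d\,\eta^*\rho(x,y).
$$
\end{theorem}

Since $\gamma\le\eta^*\le1/2$, this theorem gives a radius of at most $1/(16\sqrt d)$ and a lower constant of at most $1/4$, whatever the landmarks. Its \emph{distortion}, the ratio of the upper constant to the lower one, is at least $64\sqrt d$. Our main results are the next two theorems.

\begin{theorem}\label{maintheo}
Assume \eqref{curv}, and let $x_0\in\XX$.\\
{\rm (a)} If $0<R<1/2$, there is a set $\A\subset\XX$ of $d$ points such that
\begin{equation}\label{maina}
2(1-2R)\,\rho(x,y)\le|\Psi_\A(x)-\Psi_\A(y)|\le\pi\sqrt d\,\rho(x,y),\qquad x,y\in\BB(R).
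\end{equation}
{\rm (b)} If $0<R<\pi/2$ and $0<\e<\cos R$, there are a set $\A\subset\XX$ of $d+1$ points and a $d\times(d+1)$ matrix $\Lambda$, computed from their mutual distances, such that $\|\Lambda\|\le1/\e$ and $\Phi(x)=\Lambda(\Psi_\A(x)-\Psi_\A(x_0))$ satisfies
\begin{equation}\label{mainb}
(\cos R-\e)\,\rho(x,y)\le|\Phi(x)-\Phi(y)|\le\rho(x,y),\qquad x,y\in\BB(R).
\end{equation}
{\rm (c)} Each of the maps in \eqref{maina} and \eqref{mainb} is a diffeomorphism of $\BB(R)$ onto its image. If $l$ is its lower constant, the image contains the open ball of radius $lR$ about the image of $x_0$.
\end{theorem}

\begin{theorem}\label{sharptheo}
{\rm (a)} Let $\XX$ be the unit sphere of $\RR^{d+1}$ and $0<R<\pi/2$. For every finite $\A\subset\RR^{d+1}$ and every matrix $\Lambda$ with $d$ rows, the distortion of $\Lambda\Psi_\A$ on $\BB(R)$ is at least $1/\cos R$.\\
{\rm (b)} For every $R>\pi/2$ there is $c=c(R)>0$ with the following property. If $d\ge2$ and $1\le N\le e^{cd}$, there are a manifold $\XX\subset\RR^{d+1+N}$, diffeomorphic to the $d$--sphere and satisfying \eqref{curv}, and a point $x_0\in\XX$, such that for every set $\A\subset\XX$ of at most $cN$ points,
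$$
\Psi_\A(x)=\Psi_\A(y)\qquad\mbox{for some $x,y\in\BB(R)$ with $|x-y|\ge c$.}
$$
\end{theorem}

\begin{rem}{\rm
With $R=3/8$, Theorem~\ref{maintheo}(a) improves Theorem~\ref{cmtheo} in all three respects, for every $d$. The radius is at least $6\sqrt d$ times larger, the lower constant is $1/2$, and the distortion is $2\pi\sqrt d$.

Unlike Theorem~\ref{cmtheo}, our theorem chooses the landmarks, and this is necessary. Suppose that $\XX$ is flat near $x_0=0$ and $a_i=\gamma e_i$. Then $\Psi_\A$ is invariant under reflection in the affine hull of $\A$, which lies at distance $\gamma/\sqrt d$ from $x_0$.

The factor $\sqrt d$ in \eqref{maina} is also necessary. If $\BB(R)$ is flat and $e$ is a unit tangent vector, then $\sum_i\ip{x-a_i}{e}^2\ge dR^2$ at one of the points $x=\pm Re$. So for any $d$ landmarks, the Lipschitz constant of $\Psi_\A$ is at least $2R\sqrt d$. \qed}
\end{rem}

\begin{rem}{\rm
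The distances to a set that spans the affine hull of $\XX$ determine every point of $\XX$, so $D+1$ landmarks always separate points. Theorem~\ref{sharptheo}(b) says that beyond the radius $\pi/2$ this trivial bound has the right order for all $2d+2\le D\le e^{cd}$. Below that radius, $d+1$ landmarks suffice for every $D$. \qed}
\end{rem}

\begin{uda}\label{helicoid}{\rm
The helicoid $(z,r)\mapsto(z,r\cos z,r\sin z)$ has principal curvatures $\pm1/(1+r^2)$. Its points $(\pi/2,0,\pm\eta)$ lie within geodesic distance $\pi/2+\eta$ of the origin. They are mirror images in the tangent plane at the origin, so no landmark in that plane distinguishes them. \qed}
\end{uda}

We now prepare the proof of Theorem~\ref{maintheo}. Translate so that $x_0=0$. Let $\TT$ be the tangent space at $0$, $P$ the orthogonal projection onto $\TT$, and $P^\perp=I-P$. Let $P_x$ be the orthogonal projection onto the tangent space $T_x\XX$.

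By polarization, \eqref{curv} gives $|\II(v,w)|\le|v||w|$. If $V$ is a parallel unit field along a unit speed geodesic $\sigma$, then its derivative in $\RR^D$ is $\II(\sigma',V)$. Hence we have the well known bound (cf.\ \cite{blw})
\begin{equation}\label{angle}
\angle(V(s),V(s'))\le|s-s'|.
\end{equation}
In particular, if $\ell=\rho(0,x)<\pi/2$, then
\begin{equation}\label{infinitesimal}
|Pv|\ge|v|\cos\ell,\qquad v\in T_x\XX.
\end{equation}
Thus $P:T_x\XX\to\TT$ and its adjoint $P_x:\TT\to T_x\XX$ are invertible.

\begin{lemma}\label{transportlemma}
Let $\sigma:[0,\ell]\to\XX$ be a unit speed geodesic from $0$ to $x$, with $0<\ell<\pi/2$, and let $\xi\in\TT$ be a unit vector. There is a unit vector $V\in T_x\XX$ such that $\ip\xi V\ge\cos\ell$, and $\ip V{\sigma'(\ell)}$ is a positive multiple of $\ip\xi x$.
\end{lemma}

\begin{Proof}
By the mean value theorem, $\ip\xi{\sigma'(s)}=\ip\xi x/\ell$ for some $s\in(0,\ell)$. The parallel translate of $\xi$ to $\sigma(s)$ is a tangent vector making an angle at most $s$ with $\xi$. Therefore $P_{\sigma(s)}\xi\ne0$, and the unit vector $V_s=P_{\sigma(s)}\xi/|P_{\sigma(s)}\xi|$ also makes an angle at most $s$ with $\xi$. Let $V$ be the parallel translate of $V_s$ to $x$. By \eqref{angle}, $\angle(\xi,V)\le s+(\ell-s)=\ell$. Since $\sigma'$ is parallel,
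$$
\ip V{\sigma'(\ell)}=\ip{V_s}{\sigma'(s)}=\frac{\ip\xi x}{\ell\,|P_{\sigma(s)}\xi|}.
$$
\end{Proof}

\begin{theorem}\label{projtheo}
If $0<R<\pi/2$, then
\begin{equation}\label{projest}
|P(x-y)|\ge\rho(x,y)\cos R,\qquad x,y\in\BB(R).
\end{equation}
\end{theorem}

\begin{Proof}
For $x\in\BB(R)\setminus\{0\}$, we choose a minimizing unit speed geodesic $\sigma:[0,\ell]\to\XX$ from $0$ to $x$, and call $v\in T_x\XX$ \emph{inward} if $\ip v{\sigma'(\ell)}<0$. By the first variation formula, a curve leaving $x$ with inward velocity is at distance less than $\ell$ from $0$ for all small positive times.

\emph{Step 1: $P$ is one--one on $\BB(R)$.} By \eqref{infinitesimal}, the equation $PZ(x)=-Px$ defines a smooth tangent field $Z$ on a neighborhood of $\BB(R)$. For $x\in\BB(R)\setminus\{0\}$, choose a unit vector $\xi\in\TT$ with $P_x\xi=\lambda\sigma'(\ell)$, $\lambda>0$. The vector $V$ of Lemma~\ref{transportlemma} satisfies $0<\ip\xi V=\lambda\ip{\sigma'(\ell)}V$, and so $\ip\xi x>0$. It follows that $Px\ne0$, and that $Z(x)$ is inward, because
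$$
\lambda\ip{\sigma'(\ell)}{Z(x)}=\ip\xi{Z(x)}=\ip\xi{PZ(x)}=-\ip\xi x<0.
$$
Hence the distance to $0$ does not increase along a trajectory $x(t)$ of $Z$, and the trajectory exists and stays in $\BB(R)$ for all $t\ge0$. We have $Px(t)=e^{-t}Px(0)$. Since $0$ is the only zero of $P$ on the compact set $\BB(R)$, this gives $x(t)\to0$.

If $Px(0)=Py(0)$, then $Px(t)=Py(t)$ for all $t$. Since $P$ is one--one on a neighborhood of $0$ in $\XX$, we have $x(t)=y(t)$ for large $t$. Uniqueness of trajectories gives $x(0)=y(0)$.

\emph{Step 2: the estimate.} We use a penalty argument of the kind underlying Ekeland's principle \cite{ekeland}. Fix $x,y\in\BB(R)$ and $0<\mu<\cos R$. Let $(x',y')$ minimize
$$
E(x',y')=|P(x'-y')|+\mu\rho(x,x')+\mu\rho(y,y')
$$
on $\BB(R)\times\BB(R)$. Suppose that $Px'\ne Py'$, and put $\xi=P(y'-x')/|P(y'-x')|$. Then $\ip\xi{x'}+\ip{-\xi}{y'}<0$. By symmetry, we may assume that $\ip\xi{x'}<0$; in particular $x'\neq0$. Lemma~\ref{transportlemma} gives an inward unit vector $V$ at $x'$ with $\ip\xi V\ge\cos R$.

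Move $x'$ a short distance $t$ along the geodesic with velocity $V$. The point stays in $\BB(R)$. The first term of $E$ decreases by at least $t\cos R-o(t)$, and the second increases by at most $\mu t$. This contradicts minimality. So $Px'=Py'$, and $x'=y'$ by Step~1. Therefore
$$
\mu\rho(x,y)\le E(x',y')\le E(x,y)=|P(x-y)|.
$$
Letting $\mu\to\cos R$ proves \eqref{projest}.
\end{Proof}

The next lemma is the graph property of \cite{lw} in the present setting. We include a proof because we assume only \eqref{curv}.

\begin{lemma}\label{graphlemma}
There is a smooth map $F:\{t\in\TT:|t|<1\}\to\TT^\perp$ such that, if $0<\theta<\pi/2$ and $|t|\le\sin\theta$, then $t+F(t)\in\BB(\theta)$ and $|F(t)|\le1-\cos\theta$.
\end{lemma}

\begin{Proof}
By Theorem~\ref{projtheo}, $P$ maps the open geodesic ball of radius $\pi/2$ diffeomorphically onto an open set $\Omega\subset\TT$. Write its inverse as $t+F(t)$. Fix a unit vector $e\in\TT$, and let $[0,\tau^*)$ be the largest interval on which $\tau e\in\Omega$. Let $s(\tau)$ be the arclength of the curve $\tau e+F(\tau e)$, measured from $0$.

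As long as $s<\pi/2$, \eqref{infinitesimal} gives $s'\cos s\le1$. Hence $s(\tau)\le\arcsin\tau$ for $\tau<\min(1,\tau^*)$. If $\tau^*<1$, the curve stays in the compact set $\BB(\arcsin\tau^*)$, which forces $\tau^*e\in\Omega$, a contradiction. So $\tau^*\ge1$. Finally, $F(\tau e)$ has speed $\sqrt{(s')^2-1}\le\tau/\sqrt{1-\tau^2}$, and integration gives $|F(\tau e)|\le1-\sqrt{1-\tau^2}$.
\end{Proof}

The following lemma places the landmarks. Its hypothesis does not involve $d$.

\begin{lemma}\label{starlemma}
Let $0<\theta<\pi/2$, and let $\alpha,\beta,\omega>0$ satisfy
\begin{equation}\label{budget}
\alpha+\beta+\omega(1-\cos\theta)^2\le\sin^2\theta.
\end{equation}
There are $a_1,\dots,a_d\in\BB(\theta)$ such that the matrix $A$ with these columns satisfies
\begin{equation}\label{gram}
|PAc|^2=\alpha|c|^2+\beta\Big(\sum_{i=1}^dc_i\Big)^2+\omega|P^\perp Ac|^2,\qquad c\in\RR^d.
\end{equation}
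In particular, $PA:\RR^d\to\TT$ is invertible.
\end{lemma}

\begin{Proof}
Identify $\TT$ with $\RR^d$. Let $\mathcal K$ be the compact convex set of $d\times d$ matrices whose columns have norm at most $\sin\theta$. For $M\in\mathcal K$, let $F(M)$ be obtained by applying $F$ to each column. With $\mathbf 1=(1,\dots,1)^T$, define
$$
\mathcal S(M)=\left(\alpha I+\beta\mathbf 1\mathbf 1^T+\omega F(M)^TF(M)\right)^{1/2},
$$
the positive definite square root. The map $\mathcal S$ is continuous. The squared norm of the $i$--th column of $\mathcal S(M)$ is the $i$--th diagonal entry of $\mathcal S(M)^2$, namely $\alpha+\beta+\omega|F(Me_i)|^2$. By Lemma~\ref{graphlemma} and \eqref{budget}, this is at most $\sin^2\theta$. So $\mathcal S$ maps $\mathcal K$ into itself, and it has a fixed point $M$ by Brouwer's theorem. Take $a_i=Me_i+F(Me_i)$. Then $PA=M$ and $P^\perp A=F(M)$, and \eqref{gram} is the identity $M^TM=\mathcal S(M)^2$.
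\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
Let $x\ne y$ be in $\BB(R)$, and write $v=x-y$, $\bar x=(x+y)/2$, $\rho=\rho(x,y)$. Since $|v|\le\rho$ and $|\bar x|\le R$, Theorem~\ref{projtheo} gives
\begin{equation}\label{vbounds}
|Pv|\ge\rho\cos R,\qquad|P^\perp v|\le\rho\sin R,\qquad|\ip v{\bar x}|\le\rho R.
\end{equation}

(a) Put $b=1-\sin R$, and apply Lemma~\ref{starlemma} with
$$
\theta=\pi/2-R,\qquad\alpha=1-R-\sin R,\qquad\beta=R,\qquad\omega=(\sin R)/b.
$$
Here $\alpha\ge1-2R>0$, and \eqref{budget} holds with equality, because $\alpha+R+b\sin R=\cos^2R$. For $\A=\{a_1,\dots,a_d\}$, we have
\begin{equation}\label{wdef}
\Psi_\A(x)-\Psi_\A(y)=-2w,\qquad w_i=\ip v{a_i-\bar x}.
\end{equation}
Since $|a_i-\bar x|\le\theta+R=\pi/2$, the upper bound in \eqref{maina} follows.

For the lower bound, choose $c$ with $PAc=Pv/|Pv|$. Then
$$
|Pv|=\ip v{PAc}=\ip cw+\ip v{\bar x}\sum_ic_i-\ip{P^\perp v}{P^\perp Ac}.
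$$
Both sides of \eqref{gram} equal $1$ for this $c$. So the Cauchy--Schwarz inequality and \eqref{vbounds} give
$$
\rho^2\cos^2R\le|Pv|^2\le\frac{|w|^2}\alpha+\frac{\ip v{\bar x}^2}\beta+\frac{|P^\perp v|^2}\omega\le\frac{|w|^2}\alpha+\rho^2(R+b\sin R).
$$
Thus $|w|\ge\alpha\rho\ge(1-2R)\rho$, as required.

(b) Define $\theta\in(0,\pi/3)$ by $\sin\theta=\sqrt3\,\e/2$. Then $1-\cos\theta=\sin^2\theta/(1+\cos\theta)\le\e^2/2$, so \eqref{budget} holds with $\alpha=\beta=\e^2/4$ and $\omega=\e^{-2}$. Take $a_1,\dots,a_d$ from Lemma~\ref{starlemma}, put $a_0=0$, and let $\A=\{a_0,\dots,a_d\}$.

The positive definite matrix $A^TA$ is determined by the mutual distances in $\A$. Let $A^TA=LL^T$ be its Cholesky factorization, and define
$$
\Lambda(p_0,\dots,p_d)=\tfrac12L^{-1}(p_0-p_i)_{i=1}^d.
$$
For every $c\in\RR^d$ and $p\in\RR^{d+1}$, \eqref{gram} gives
$$
\sum_{i=1}^dc_i(p_0-p_i)\le|p|\Big(\big(\textstyle\sum_ic_i\big)^2+|c|^2\Big)^{1/2}\le\dfrac2\e|p||Ac|=\dfrac2\e|p||L^Tc|.
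$$
The left hand side is $2\ip{L^Tc}{\Lambda p}$. Hence $\|\Lambda\|\le1/\e$.

Expanding the squares shows that $\Phi(x)=L^{-1}A^Tx$. The rows of $L^{-1}A^T$ form an orthonormal basis of the range of $A$. Therefore $|\Phi(x)-\Phi(y)|=|\Pi v|\le\rho$, where $\Pi$ is the orthogonal projection onto this range. Write $e=Pv/|Pv|=PAc$. By \eqref{gram}, $|e-\Pi e|\le|e-Ac|=|P^\perp Ac|\le\e$. Consequently,
$$
\rho\cos R\le\ip ve=\ip{\Pi v}e+\ip v{e-\Pi e}\le|\Pi v|+\e\rho,
$$
which proves \eqref{mainb}.

(c) Let $f$ be either map. The lower bound shows that $f$ is one--one and has an invertible differential. Let $U$ be the open ball of radius $lR$ about $f(0)$. No point at distance $R$ from $0$ is mapped into $U$. Hence the non--empty set $f(\BB(R))\cap U$ is both open and closed in $U$, and so equals $U$. \qed

\subsection{Optimality}\label{sharpsect}

We will use standard logarithmic cut--offs. For each $\delta\in(0,1)$ there is a smooth $\zeta_\delta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $t|\zeta_\delta'(t)|\le\delta$ and $t^2|\zeta_\delta''(t)|\le\delta$. One obtains it by composing a fixed smooth step with a small multiple of $\log t$. In any dimension and for any $S>0$, the function $f(u)=\zeta_\delta(|u|/S)$ satisfies
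\begin{equation}\label{cutoff}
|\nabla f(u)|\le\delta/|u|,\qquad\|D^2f(u)\|\le\delta/|u|^2.
\end{equation}

The first task is to deform a plane into a surface that contains the twist of Example~\ref{helicoid}, but remains flat near the origin and near infinity.

\begin{lemma}\label{twistlemma}
Let $0<\eta<1$. There are $m_0\in(0,1]$ and $\Theta\in C_c^\infty(\RR^2\setminus\{0\})$, with $\Theta(\pi/2,r)=\pi/2$ for $|r|\le1$, such that for every $\lambda\in[0,1]$ the surface
$$
h_\lambda(z,r)=\big(z,\ r\cos(\lambda\Theta(z,r)),\ r\sin(\lambda\Theta(z,r))\big)
$$
has normal curvatures at most $1+4\eta$, and $|h_\lambda(q)-h_\lambda(q')|\ge m_0|q-q'|$ for all $q,q'\in\RR^2$.
\end{lemma}

\begin{Proof}
We construct $\Theta$, even in $r$, so that
\begin{equation}\label{thetacond}
|\Theta_z|\le1+\eta,\qquad|\Theta_r|\le\eta,\qquad|r|\,\|D^2\Theta\|\le\eta\sqrt{1+r^2|\nabla\Theta|^2}.
\end{equation}
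Choose $\psi\in C_c^\infty(\RR)$ with $\psi(z)=z$ near $0$, $|\psi'|\le1$, and $\psi''=0$ wherever $\psi'=0$. For instance, let $\psi'$ be a bump with values in $[0,1]$, equal to $1$ near $0$, minus a disjoint translate of that bump. Choose an even $\chi\in C_c^\infty(\RR)$, equal to $1$ near $0$ and non--increasing on $[0,\infty)$, with $\max|\psi|\max|\chi'|\le\eta$. By monotonicity, $\chi''=0$ wherever $\chi'=0$, and $\chi'=0$ wherever $\chi=0$.

Let $\Theta_0(z,r)=\psi(z)\chi(r)$. At a point where $\psi'\chi=\psi\chi'=0$, the properties just listed give $\psi''\chi=\psi'\chi'=\psi\chi''=0$. So $D^2\Theta_0$ vanishes wherever $\nabla\Theta_0$ does. The continuous, compactly supported functions
$$
|r|\,\|D^2\Theta_0\|\big/\sqrt{1+n^2r^2|\nabla\Theta_0|^2}
$$
therefore decrease to $0$ pointwise as $n\to\infty$, and uniformly by Dini's theorem. For large $n$, the function $n\Theta_0(q/n)$ of $q=(z,r)$ thus satisfies \eqref{thetacond}, and equals $z$ for $|q|\le2$.

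Put $\Theta(q)=\zeta_{\eta/3}(|q|)\,n\Theta_0(q/n)$. This changes the function only for $|q|<1$. There $\Theta=z\zeta_{\eta/3}(|q|)$, and \eqref{cutoff} gives $|\Theta_z|\le1+\eta/3$, $|\Theta_r|\le\eta/3$ and $\|D^2\Theta\|\le\eta/|q|$. So \eqref{thetacond} holds everywhere. It also holds for $\vartheta=\lambda\Theta$ when $0\le\lambda\le1$.

Let $v=(v_1,v_2)$, and let $\vartheta_v$, $\vartheta_{vv}$ be the directional derivatives along $v$. In the orthonormal frame $(1,0,0)$, $(0,\cos\vartheta,\sin\vartheta)$, $(0,-\sin\vartheta,\cos\vartheta)$, we have
$$
Dh_\lambda v=(v_1,\ v_2,\ r\vartheta_v),\qquad D^2h_\lambda(v,v)=(0,\ -r\vartheta_v^2,\ 2v_2\vartheta_v+r\vartheta_{vv}).
$$
A unit normal is $(-r\vartheta_z,-r\vartheta_r,1)/W$, where $W=\sqrt{1+r^2|\nabla\vartheta|^2}$. By \eqref{thetacond}, the normal component of $D^2h_\lambda(v,v)$ has absolute value
$$
\frac{|r^2\vartheta_r\vartheta_v^2+2v_2\vartheta_v+r\vartheta_{vv}|}W\le\eta r^2\vartheta_v^2+(1+3\eta)|v|^2+\eta|v|^2\le(1+4\eta)|Dh_\lambda v|^2.
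$$
Finally, $h_\lambda$ is the restriction to real $w$ of the map $H_\lambda(z,w)=(z,e^{i\lambda\Theta(z,|w|)}w)$ of $\RR\times\mathbb C$. Its inverse $H_{-\lambda}$ has Lipschitz constant at most $1/m_0:=1+\max|r\nabla\Theta|$.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{sharptheo}.}
(a) Center the sphere at the origin. Each $|x-a|^2$ is then affine on the sphere, so $\Lambda\Psi_\A(x)=Mx+\mbox{const}$ for a linear map $M:\RR^{d+1}\to\RR^d$. Take a great circle through $x_0$ whose plane contains a non--zero vector of $\ker M$. At arclength $s$ from $x_0$, its image has speed $C|\cos(s+\phi)|$ for some constants $C,\phi$. If this vanishes somewhere on $[-R,R]$, the distortion is infinite. Otherwise we may assume $0\le\phi<\pi/2-R$, and the distortion is at least $\cos\phi/\cos(\phi+R)\ge1/\cos R$.

(b) Fix $\eta\in(0,1)$ with $(1+6\eta)(\pi/2+\eta)\le R$, and take $h_\lambda$, $m_0$ from Lemma~\ref{twistlemma}. All constants below depend only on $\eta$. Put $g(\lambda,q)=h_\lambda(q)-(q,0)$. This smooth function vanishes when $\lambda=0$, when $|q|$ is large, and when $|q|\le\eta_0$, for some $\eta_0>0$. So its first and second derivatives are bounded by $C\min(1,|q|)$.

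We will twice use the following stability property. The normal curvatures of an immersion $X$ are the numbers
$$
\mathrm{dist}\big(D^2X(v,v),\ \mathrm{range}\,DX\big)\big/|DXv|^2,
$$
and the projection onto the range is $DX(DX^TDX)^{-1}DX^T$. Hence a small change of $DX$ and $D^2X$ in operator norm changes these numbers by a small amount. The estimate depends only on upper bounds for $\|DX\|$ and $\|D^2X\|$ and a lower bound for the singular values of $DX$. It does not depend on the dimensions.

Let $\lambda(u)=1-\zeta_\delta(|u|/S)$ for $u\in\RR^d$. Here $\delta$ is chosen in Step~1, and $S=S(\delta)$ is so large that $\lambda(u)=1$ for $|u|\le2$. Let $Q=(Q_k)_{k\in\mathcal I}$, $\mathcal I\subset\{1,\dots,N\}$, be a family of $2\times d$ matrices with orthonormal rows. Define linear isometries $J_k(q,t)=(Q_k^Tq,te_k)$ from $\RR^2\times\RR$ into $\RR^d\times\RR^N$, and put
$$
G(\lambda,u)=\sum_{k\in\mathcal I}J_k\,g(\lambda,Q_ku),\qquad X_Q(u)=(u,0)+G(\lambda(u),u).
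$$

\emph{Step 1: orthogonal families.} Suppose that $Q_kQ_j^T=0$ for $k\ne j$. For constant $\lambda$, the map $u\mapsto(u,0)+G(\lambda,u)$ is, up to isometries, a product of copies of $h_\lambda$ and an identity map. It therefore has normal curvatures at most $1+4\eta$ and lower Lipschitz constant at least $m_0$. The ranges of the $J_k$ are orthogonal and $\sum_k|Q_ku|^2\le|u|^2$. So, whatever the size of $\mathcal I$,
$$
|\partial_\lambda G|,\ |\partial_\lambda^2G|\le C|u|,\qquad\|D_uG\|,\ \|D_u\partial_\lambda G\|,\ \|D_u^2G\|\le C.
$$
We combine this with \eqref{cutoff} and the fact that $\lambda(u)$ is constant for $|u|\le2$. At any point, the first two derivatives of $X_Q$ then differ by at most $2C\delta$ from those of the map with $\lambda$ frozen at that point.

Also, if $0<|u|\le|u'|$, then $|\lambda(u)-\lambda(u')|\le\delta|u-u'|/|u|$, and so $|G(\lambda(u),u)-G(\lambda(u'),u)|\le C\delta|u-u'|$. Comparison with the map frozen at $\lambda(u')$ gives $|X_Q(u)-X_Q(u')|\ge(m_0-C\delta)|u-u'|$. We fix $\delta$ so that, for every orthogonal family in every dimension, $X_Q$ has normal curvatures at most $1+5\eta$ and lower Lipschitz constant at least $m_0/2$. This also fixes $S$.

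\emph{Step 2: nearly orthogonal families.} Let $K=\lceil2S^2/\eta_0^2\rceil$, and let $0<\mu<\min(1/(4K),\eta_0/2)$ be a constant to be chosen. Put $n=\lfloor d/2\rfloor\ge d/3$. If $N\le e^{\mu^2d/12}$, there are unit vectors $w_1,\dots,w_N\in\RR^n$ with $|\ip{w_k}{w_j}|\le\mu$ for $k\ne j$. Indeed, for independent random vectors in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the probability of failure by $N(N-1)e^{-\mu^2n/2}<1$.

Let the two rows of $Q_k$ be copies of $w_k$, placed in the first and the second block of $n$ coordinates respectively. Then $\|Q_kQ_j^T\|\le\mu$ for $k\ne j$. Let $X$ be the map defined by the whole family $Q_1,\dots,Q_N$.

For $|\mathcal I|\le2K$, let $Q_{\mathcal I}$ be the matrix obtained by stacking the $Q_k$, $k\in\mathcal I$. It satisfies
\begin{equation}\label{nearorth}
\|Q_{\mathcal I}Q_{\mathcal I}^T-I\|\le2K\mu<1/2.
\end{equation}
Call $k$ \emph{active} at $u$ if $|u|\le S$ and $|Q_ku|\ge\eta_0$. If $k$ is not active at $u$, the $k$--th term of $X$ vanishes near $u$. Fewer than $K$ indices are active at any point, since a set $\mathcal I$ of $K$ active indices would give $K\eta_0^2\le|Q_{\mathcal I}u|^2<2S^2$.

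Near any two given points $u,u'$, the map $X$ therefore agrees with $X_{Q_{\mathcal I}}$ for a single set $\mathcal I$ with $|\mathcal I|\le2K$. The matrix $\tilde Q=(Q_{\mathcal I}Q_{\mathcal I}^T)^{-1/2}Q_{\mathcal I}$ has orthonormal rows, so its blocks form an orthogonal family. By \eqref{nearorth}, $\|\tilde Q-Q_{\mathcal I}\|\le2K\mu$. The difference $X_{Q_{\mathcal I}}-X_{\tilde Q}$ is a sum of at most $2K$ terms supported in $|u|\le S$. Since $g$ has bounded derivatives up to order three, the first two derivatives of each term are $O(\mu)$.

By Step~1 and the stability property, we can now fix $\mu$, depending only on $\eta$, so that $X$ has normal curvatures at most $1+6\eta$ and $|X(u)-X(u')|\ge m_0|u-u'|/4$. In particular, $X$ is an embedding of $\RR^d$.

\emph{Step 3: a compact manifold.} We have $X(u)=(u,0)$ for $|u|\ge S$. Using one new coordinate, take a smooth closed convex hypersurface of revolution in $\RR^d\times[0,\infty)$ that meets $\RR^d\times\{0\}$ in a disc centered at the origin. Dilate it until the disc has radius greater than $S$ and the normal curvatures are at most $1$. Replace the disc by its image under $X$.

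The result $\XX'\subset\RR^{d+1+N}$ is a smooth sphere with normal curvatures at most $1+6\eta$. It is embedded, because $X$ is one--one and the new coordinate is positive off the disc. Let $x_0=X(0)=0$. By Step~2, at every point of $\XX'$ fewer than $K$ of the $N$ coordinates in $\RR^N$ are non--zero.

\emph{Step 4: two points with the same distances.} Let $\A\subset\XX'$ have at most $N/K$ points. Then there is an index $k$ such that the $e_k$ coordinate vanishes on all of $\A$. For $|q|\le2$, no index other than $k$ is active at $Q_k^Tq$, since $2\mu<\eta_0$. So $X(Q_k^Tq)=J_kh_1(q)$.

Now $h_1(z,0)=(z,0,0)$, and $h_1(\pi/2,r)=(\pi/2,0,r)$ for $|r|\le1$. Hence the points $J_k(\pi/2,0,\pm\eta)$ are joined to $x_0$ by paths in $\XX'$ of length $\pi/2+\eta$. They differ only in the sign of the $e_k$ coordinate, so they are equidistant from each point of $\A$. The theorem follows with $\XX=(1+6\eta)\XX'$ and $c=\min(\mu^2/12,1/K,2\eta)$. \qed

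\subsection{Learning the landmarks}\label{datasect}

The landmarks of Theorem~\ref{maintheo} need not belong to the training data, and the data need not lie exactly on $\XX$. The following procedure uses only the data, at the price of about twice as many landmarks. Its analysis uses a determinant argument familiar from linear bandits and online row sampling \cite{aps,cmp}.

\begin{quotation}
\noindent{\bf Given:} A number $0<r\le1/100$, and a finite set $\C\subset\RR^D$ within Hausdorff distance $r^2/2$ of $\BB(r)$.\\

\noindent{\bf Objective:} A small subset $\A\subset\C$ such that $\Psi_\A$ is bi--Lipschitz on the much larger ball $\BB(R)$.\\

\noindent{\bf Steps:}
\begin{enumerate}
\item Pick any $a_1\in\C$ and set $m=1$. For $a\in\C$, write $\tilde a=(a-a_1,r)/(2r^2)\in\RR^{D+1}$.
\item Let $V_m=I+\sum_{i=1}^m\tilde a_i\tilde a_i^T$. If some $a\in\C$ has $\tilde a^TV_m^{-1}\tilde a>6/r$, set $a_{m+1}=a$, increase $m$ by one, and repeat this step.
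\item Return $\A=\{a_1,\dots,a_m\}$.
\end{enumerate}
\end{quotation}

We have $1+\tilde a^TV_m^{-1}\tilde a=\det(V_m+\tilde a\tilde a^T)/\det V_m$, and $\det V_m=\det(I+(\ip{\tilde a_i}{\tilde a_j})_{i,j\le m})$. So the test in Step~2 requires only mutual distances of data points and determinants of order at most $m+1$.

\begin{theorem}\label{datatheo}
The procedure stops with $m\le2d+1$. For every $0<R<\pi/2$, its output satisfies
$$
|\Psi_\A(x)-\Psi_\A(y)|\ge\tfrac12r^{3/2}\left(\cos R-5\sqrt r\right)\rho(x,y),\qquad x,y\in\BB(R).
$$
\end{theorem}

\begin{Proof}
Let $x_0=0$ and $\Delta=\{t\in\TT:|t|\le r\}$. Then $\BB(r)=\exp_0(\Delta)$, and \eqref{curv} gives $|\exp_0(t)-t|\le|t|^2/2$. So $\C$ is within Hausdorff distance $r^2$ of $\Delta$. It follows that for $a\in\C$,
$$
|\tilde a|^2\le\frac{(2r+2r^2)^2+r^2}{4r^4}\le\frac3{2r^2},
$$
and that the component of $\tilde a$ orthogonal to $\TT\times\RR$ has norm at most $1$.

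Each selected point multiplies the determinant by more than $6/r$. This includes the first one, since $|\tilde a_1|^2=1/(4r^2)>6/r$. On the other hand, by Fischer's inequality, $\det V_m$ is at most the product of the determinants of its diagonal blocks on $\TT\times\RR$ and on the orthogonal complement. We bound the first by the arithmetic--geometric mean inequality, and the second by $\det(I+B)\le e^{\mathrm{tr}\,B}$. This gives
$$
(6/r)^m<\det V_m\le\left(1+\frac{3m}{2r^2(d+1)}\right)^{d+1}e^m.
$$
For $m=2d+2$ this would imply $36<e^2(r^2+3)$, which is false. So the procedure stops with $m\le2d+1$.

Now let $v=x-y$ and $\phi(z)=\ip v{z-(x+y)/2}$. As in \eqref{wdef}, $\Psi_\A(x)-\Psi_\A(y)=-2w$ with $w_i=\phi(a_i)$. Put $\tilde v=2r^2(v,w_1/r)$. Then $\ip{\tilde v}{\tilde a}=\phi(a)$, and
$$
\tilde v^TV_m\tilde v=4r^4|v|^2+4r^2w_1^2+|w|^2\le4r^4|v|^2+2|w|^2.
$$
By the stopping rule and the Cauchy--Schwarz inequality, $\phi(a)^2\le(6/r)\,\tilde v^TV_m\tilde v$ for every $a\in\C$. Since $\phi$ is affine, $\max_\Delta|\phi|\ge r|Pv|$. Therefore
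$$
r|Pv|-r^2|v|\le\max_\C|\phi|\le\sqrt{6/r}\,\big(2r^2|v|+\sqrt2\,|w|\big).
$$
As $r+2\sqrt{6r}\le5\sqrt r$, this gives $|Pv|\le5\sqrt r\,|v|+4r^{-3/2}|w|$. Theorem~\ref{projtheo} and the inequality $|v|\le\rho(x,y)$ complete the proof.
\end{Proof}

\section{Extensions}\label{extsect}

The charts of Theorem~\ref{maintheo} can replace the bottom layer of the deep net of \cite{cm}. They are polynomials of degree at most two in the input, and so are computed exactly by one hidden layer with the activation function $\max(t,0)^2$. We record what is gained, and what remains open.

\subsection{Number of charts}

Let $\mathcal V$ be the volume of $\XX$ divided by the volume $v_d$ of the unit ball of $\RR^d$. By Lemma~\ref{graphlemma} and Theorem~\ref{projtheo}, for every center and every $R<\pi/2$,
$$
v_d\sin^dR\le\mathrm{vol}\,\BB(R)\le v_d(R/\cos R)^d.
$$
For $R=1/(16\sqrt d)$ we have $\cos^dR\ge1-dR^2/2\ge1/2$. So any covering of $\XX$ by the balls of Theorem~\ref{cmtheo} has at least $\frac12(16\sqrt d)^d\,\mathcal V$ members.

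On the other hand, consider a maximal set of points with mutual distances greater than $R$. The balls of radius $R$ about them cover $\XX$, and those of radius $R/2$ are disjoint. So there are at most $\mathcal V/\sin^d(R/2)$ such points. Taking $R=3/8$ gives an atlas of at most $6^d\,\mathcal V$ charts of the type in Theorem~\ref{maintheo}(a). Taking $R=\pi/3$ and $\e=1/6$ in part (b) gives at most $2^d\,\mathcal V$ charts, each with distortion at most $3$ and $\|\Lambda\|\le6$.

\subsection{Pre--image problem and out of sample extension}

Let $\Phi$ be as in Theorem~\ref{maintheo}(b), and $l=\cos R-\e$. Every point of $\RR^d$ of norm less than $lR$ has exactly one pre--image in $\BB(R)$, and the pre--image map has Lipschitz constant at most $1/l$.

The proof also shows that $\Phi$ is affine and $1$--Lipschitz on all of $\RR^D$. Suppose that the upper layers produce a function $g:\RR^d\to\RR$, with Lipschitz constant $L_g$, such that $|g\circ\Phi-f|\le E$ on $\BB(R)$. Then $g\circ\Phi$ is already an extension to the ambient space, and
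$$
|g(\Phi(z))-f(x)|\le E+L_g|z-x|,\qquad z\in\RR^D,\ x\in\BB(R).
$$

\subsection{Open questions}

We have not determined the largest radius attainable with exactly $d$ landmarks. Uniformly in $d$, it lies between $1/2$ and $\pi/2$. Also, Theorem~\ref{datatheo} gives coordinates in $\RR^m$ with $m\le2d+1$. We do not know whether $d+1$ landmarks can always be found among arbitrary data whose spacing and noise level are independent of $d$.

\end{document}
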